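# Power Laws for Fusion Estimation of a Scalar State from Many Data Packets with Disrupted Identities

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how fast fusion estimation improves with the number $N$ of sensors when the fusion center cannot tell which sensor sent which packet. We consider a scalar plant with $A\ge1$, steady-state local Kalman filters, and memoryless fusion rules that commute with shifts. The measurement noise variances are drawn independently from a compact interval, uniformly or with any positive density that is holomorphic off finitely many points. We show that fusion is the analytic continuation of a random power series. With correct identities, the optimal error variance is $N^{-\gamma+o(1)}$, where $\gamma\in(0,1)$ is a harmonic measure. With uniformly shuffled packets, the Bayesian approach of Xu and Li has squared error $N^{-\gamma_B+o(1)}$ in probability, and no rule in the class has a better exponent. Here $\gamma_B$ is a harmonic measure on a two-sheeted surface. We prove that $\gamma/2<\gamma_B<\gamma$ and that both constants are sharp. In this setting, losing the identities always costs a power of the network size, but never more than squares the number of sensors required.

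## 1 Introduction

In a two-layer multi-sensor system, each sensor runs a Kalman filter and a fusion center combines the local estimates with minimum-variance weights [2, 3]. The weights are attached to sensors, so the center needs the origin of every packet. Xu and Li [1] studied packets that arrive in an unknown arrangement. They subtract each packet from a private estimate held by the center, compute the posterior probabilities of the arrangements, and average the corresponding fused estimates. They express the error of this Bayesian approach as a sum of $N!$ integrals, and bound it by a quantity no smaller than the error of the private estimate.

These results do not say what is gained by adding sensors. Even with correct identities, memoryless fusion falls behind the centralized filter as the network grows [4], because the local errors share the process noise. Sensors of different quality filter this noise differently, so suitable weights can cancel more of it. However, the cancellation depends on knowing which packet is which. We ask how much of it survives a shuffle.

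The closest statistical work concerns regression without correspondence. For monotone functions and a fixed level of Gaussian noise, the optimal rates are logarithmic [5]; vanishing noise is treated in [6]. Consistent estimation can be possible when the permutation cannot be recovered [7]. The dependence between two samples whose pairing is lost is quantified in [8, 9], and we use that result. We have not found a convergence rate in $N$ for the fusion of shuffled Kalman estimates.

Several other ingredients are classical. Power laws with harmonic-measure exponents are well known in analytic continuation [10, 11], and our theorem for correct identities uses those methods. The kernel and residue in Section 4.2 come from the solution of the inverse Stefan problem [12]. Surfaces glued along an interval are familiar from Nikishin systems [13], and the finite-net argument goes back to Le Cam [14].

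For the scalar model and the fusion rules of Section 2, our contributions are the following.

1. We identify fusion with the continuation of a Gaussian power series from the poles of the local filters to the origin. This gives the exact exponent $\gamma$ with correct identities.
2. We find the exact exponent $\gamma_B$, in probability, for uniformly shuffled packets. The Bayesian approach attains at least this exponent under every arrangement distribution. The upper and lower bounds come from one maximum principle on two sheets, applied in opposite directions.
3. We prove the sharp comparison $\gamma/2<\gamma_B<\gamma$. Matching $N$ identified sensors takes $N^{\gamma/\gamma_B+o(1)}$ shuffled ones, with $1<\gamma/\gamma_B<2$. For a given plant, both exponents depend only on the range of the noise variances.

Section 2 formulates the problem. Section 3 treats correct identities, and Section 4 treats disrupted identities. Section 5 gives an example, and Section 6 concludes.

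*Notations:* $\mathbb D$ is the open unit disc, and $\varphi_s(\theta)=(2\pi s)^{-1/2}e^{-\theta^2/(2s)}$ for $\operatorname{Re}s>0$. The Hellinger distance is $d_H(p,p')=\|\sqrt p-\sqrt{p'}\|_{L^2}$. We set $L=\frac12\log N$, so that $e^{-L}=N^{-1/2}$. The positive constants $c,C$ do not depend on $N$ and may change from line to line.

## 2 Problem Formulation

### 2.1 System Model

We consider the scalar case of the model in [1]:
$$x_{k+1}=Ax_k+w_k,\qquad y_{k,i}=x_k+v_{k,i},\qquad i=0,\dots,N,$$
where $A\ge1$. The noises are independent, white and Gaussian, with variances $Q>0$ and $R_i>0$. Sensor $0$ belongs to the fusion center, and $R_0$ is fixed.

The variances $R_1,R_2,\dots$ are drawn independently from a density $\varrho$ on $[R_-,R_+]$, where $0<R_-<R_+<\infty$. Their values are known to the center. We assume that $\varrho$ is positive on this interval and extends holomorphically to $\mathbb C$, apart from finitely many points outside the interval. Uniform, log-uniform and truncated Gaussian densities qualify.

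Each sensor runs the Kalman filter
$$\hat x_{k,i}=A\hat x_{k-1,i}+K_i(y_{k,i}-A\hat x_{k-1,i}).$$
The filters are in steady state, so the errors $e_{k,i}=x_k-\hat x_{k,i}$ are jointly stationary. Let $z_i=A(1-K_i)$ be the pole of filter $i$. The Riccati equation $K_iR_i=(1-K_i)(A^2K_iR_i+Q)$ gives
$$R_i=R(z_i),\qquad R(z)=\frac{Qz}{(A-z)(1-Az)}.$$
The function $R$ maps $(0,1/A)$ onto $(0,\infty)$ with positive derivative. Hence $z_1,z_2,\dots$ are i.i.d. on an interval $I=[z_-,z_+]\subset(0,1/A)$. Their density $\nu=(\varrho\circ R)R'$ is positive on $I$ and holomorphic outside a finite set disjoint from $I$.

### 2.2 Fusion of Packets with Disrupted Identities

Fix a time $k$, and let $\theta_i=\hat x_{k,0}-\hat x_{k,i}$ for $1\le i\le N$. With correct identities, the center uses
$$\bar x_k=\hat x_{k,0}-W\theta,$$
where the row vector $W$ minimizes the error variance given the $R_i$. The minimum is denoted by $\bar P_N$.

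With disrupted identities, the center sees $\theta^*=\Gamma\theta$. The permutation matrix $\Gamma$ has a known distribution and is independent of the noises and the $R_i$. Let $\mathcal D=(z_1,\dots,z_N,\theta^*)$. The Bayesian approach of [1] is
$$\bar x_k^B=\hat x_{k,0}-W\sum_{j=1}^{N!}\Pr(\Gamma=\Gamma_j\mid\mathcal D)\,\Gamma_j^{\mathrm T}\theta^*.$$

We call a rule *admissible* if it has the form $\hat x_{k,0}-T(\mathcal D)$ with $T$ measurable. These are the memoryless rules that commute with a common shift of all local estimates. They include the Bayesian, greedy, direct and averaging rules of [1].

### 2.3 Problems of Interest

1. How fast does $\bar P_N$ decrease with $N$?
2. Does the error of the Bayesian approach tend to zero under a complete shuffle? If so, at what rate, and can another admissible rule be faster?
3. How many additional sensors compensate for the lost identities?

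## 3 Fusion Estimation with Correct Identities

In this section, we rewrite fusion as an extrapolation problem and answer the first question.

### 3.1 A Random Analytic Function

The local errors satisfy $e_{k,i}=z_ie_{k-1,i}+(z_i/A)w_{k-1}-K_iv_{k,i}$. Therefore,
$$e_{k,i}=f(z_i)+\sqrt{t(z_i)}\,\xi_i,\qquad f(z)=\frac1A\sum_{j\ge1}w_{k-j}z^j.$$
Here the $\xi_i$ are independent standard Gaussian variables, independent of $f$ and of the poles. The variance $t(z_i)=K_i^2R_i/(1-z_i^2)$ is given by
$$t(z)=\frac{Qz(A-z)}{A^2(1-Az)(1-z^2)}.\tag{1}$$

Define $g=f-e_{k,0}$, which is almost surely holomorphic in $\mathbb D$. Then
$$\theta_i=g(z_i)+\sqrt{t(z_i)}\,\xi_i,\qquad g(0)=-e_{k,0}.$$
Given $g$, the pairs $(z_i,\theta_i)$ are i.i.d., and $\theta_i$ has density
$$p_g(\theta)=\int_I\varphi_{t(z)}(\theta-g(z))\,\nu(z)\,dz.\tag{2}$$

**Lemma 3.1.** *An admissible rule has error $T(\mathcal D)-g(0)$. For the Bayesian approach, $T(\mathcal D)=\mathbb E[g(0)\mid\mathcal D]$.*

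**Proof.** The first statement follows from $g(0)=-e_{k,0}$. Given the poles, $(g(0),\theta)$ is a centered Gaussian vector, so $W\theta=\mathbb E[g(0)\mid\theta,z_1,\dots,z_N]$. Conditioning also on the independent matrix $\Gamma$ changes nothing. The Bayesian approach uses $T=\mathbb E[W\theta\mid\mathcal D]$, and the tower property applies. ∎

The value $g(z_0)=-\sqrt{t(z_0)}\,\xi_0$ and the Taylor coefficients $g_1,g_2,\dots$ are independent. Thus the Cameron–Martin space $\mathcal H$ of $g$ consists of the real power series $h=\sum_jh_jz^j$ with
$$\|h\|^2=\frac{h(z_0)^2}{t(z_0)}+\frac{A^2}{Q}\sum_{j\ge1}h_j^2<\infty.$$
This norm is equivalent to the $\ell^2$ norm of the coefficients. In particular, for $|z|>1$ the function
$$h_z(\zeta)=z/(z-\zeta)\tag{3}$$
lies in the complexification of $\mathcal H$, with norm locally bounded in $z$. We write $\|\cdot\|_*$ for the dual norm and $\delta_z$ for evaluation at $z$.

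Let $\mathcal G_B$ be the set of real power series with $|g_j|\le B(j+1)$ for all $j\ge0$. Gaussian tail bounds give
$$\Pr(g\notin\mathcal G_B)\le Ce^{-cB^2},\qquad B\ge1.\tag{4}$$

### 3.2 The Error Exponent

Let $\omega$ be the continuous function on $\overline{\mathbb D}$ that is harmonic in $\mathbb D\setminus I$, equals $1$ on $I$, and vanishes on $\partial\mathbb D$. Define $\gamma=\omega(0)\in(0,1)$.

Put $\Pi(z)=(z-z_-)(z-z_+)(1-z_-z)(1-z_+z)$. The differential $dz/\sqrt{\Pi(z)}$ is imaginary along $I$ and along $\partial\mathbb D$, so
$$\gamma=\int_{-1}^0\frac{dz}{\sqrt{\Pi(z)}}\bigg/\int_{-1}^{z_-}\frac{dz}{\sqrt{\Pi(z)}}.\tag{5}$$

We use the two-constants theorem [15]. It states that if a bounded holomorphic function has modulus at most $m_1$ on a part of the boundary with harmonic measure $a$ at $z$, and at most $m_2$ on the rest, then its modulus at $z$ is at most $m_1^am_2^{1-a}$.

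**Theorem 3.2.** *For the system of Section 2.1, $\bar P_N=N^{-\gamma+o(1)}$ almost surely.*

**Proof.** By least-squares duality,
$$\bar P_N=\min_W\Big\{\Big\|\delta_0-\sum_iW_i\delta_{z_i}\Big\|_*^2+\sum_it(z_i)W_i^2\Big\}=\max\Big\{h(0)^2:\|h\|^2+\sum_i\frac{h(z_i)^2}{t(z_i)}\le1\Big\}.$$

For the upper bound, let $h$ be feasible in the maximum. On $I$, it is within $1/N$ of its Taylor polynomial of degree $d=\lceil CL\rceil$. By Markov's derivative inequality, the modulus of this polynomial is at least half its maximum over $I$ on a subinterval of length $c/d^2$. By Hoeffding's inequality on a grid and the Borel–Cantelli lemma, almost surely every such subinterval contains at least $cN/d^2$ poles for large $N$. Hence $\max_I|h|\le CLe^{-L}$.

Also, $|h|\le C_r$ on $|z|\le r<1$. The two-constants theorem in $r\mathbb D\setminus I$ gives $|h(0)|\le e^{-\gamma'L+o(L)}$, where $\gamma'\to\gamma$ as $r\uparrow1$.

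For the lower bound, take the optimal $W$ and set
$$F(z)=1-\sum_iW_i\frac z{z-z_i}.$$
By (3), $|F|\le C_r\bar P_N^{1/2}$ on $|z|=r>1$. We have $\sum_i|W_i|\le C(N\bar P_N)^{1/2}$ and $|1-\sum_iW_i|\le C\bar P_N^{1/2}$, so $N\bar P_N\ge c$. Thus $|F|\le C_\delta(N\bar P_N)^{1/2}$ at distance $\delta$ from $I$.

The two-constants theorem in $\{|z|<r,\ \operatorname{dist}(z,I)>\delta\}$ now gives
$$1=F(0)\le C_{r,\delta}\,\bar P_N^{1/2}N^{\gamma''/2},$$
where $\gamma''\to\gamma$ as $r\downarrow1$ and $\delta\downarrow0$. ∎

The centralized Kalman filter has error variance $O(1/N)$. With identical sensors, memoryless fusion learns at most one value of $g$ and has an error floor. Theorem 3.2 places heterogeneous networks strictly between these cases.

## 4 Fusion Estimation with Disrupted Identities

After a shuffle, the center can still learn the density (2). We show that this density determines a transform of $g$ outside a certain domain $D\supset I$, and that the jump of the transform across $I$ encodes $g$. Two continuations are therefore needed, first from $\partial D$ to $I$ and then from $I$ to $0$. We treat them together on a two-sheeted surface.

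### 4.1 A Maximum Principle on Two Sheets

**Lemma 4.1.** *For $A\ge1$, the function (1) has a holomorphic inverse branch $t^{-1}$, with values in $\mathbb D$, on the union of $\{\operatorname{Re}s>0\}$ and a neighborhood of $0$. It satisfies $t^{-1}(t(z))=z$ on $[0,1/A)$.*

**Proof.** Let $\Delta=\{z\in\mathbb D:\operatorname{Re}z>0\}$. We have
$$\frac{Q}{A^2t(z)}=\Big(\frac1z-z\Big)\frac{1-Az}{A-z},\qquad \operatorname{Im}\frac{1-Az}{A-z}=\frac{(1-A^2)\operatorname{Im}z}{|A-z|^2}.$$
On the upper half of $\partial\Delta$, the factor $1/z-z$ is a negative multiple of $\mathrm i$. Hence $\operatorname{Re}(1/t)\le0$ there, and by symmetry on the lower half. Also $t(0)=0$ and $t(1)=\infty$. So $t(\partial\Delta)$ misses the open right half-plane, and the number of solutions of $t(z)=s$ in $\Delta$, counted with multiplicity, is constant for $\operatorname{Re}s>0$.

The only zero of $t$ in $\overline\Delta$ is $0$, and $t'(0)=Q/A>0$. Taking $s>0$ small shows that this number is one. It also shows that the resulting branch agrees with the local inverse at $0$. The last statement holds because $t>0$ on $(0,1/A)\subset\Delta$. ∎

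Write $t_\pm=t(z_\pm)$, so that $0<t_-<t_+$. For $\sigma$ near $1$, define
$$D_\sigma=t^{-1}\big(\{|s-t_+|<\sigma t_+\}\big),\qquad D=D_1.$$
These are Jordan domains with analytic boundaries. They are symmetric about $\mathbb R$, contain $I$, and have closures in $\mathbb D$. Note that $0\in\partial D$ and that
$$|s-t_+|<t_+\iff\operatorname{Re}(1/s)>1/(2t_+).\tag{6}$$

We glue $\mathbb D\setminus I$ and $D\setminus I$ crosswise along $I$. Explicitly, let $\mathsf j(\zeta)=\frac{z_++z_-}2+\frac{z_+-z_-}4(\zeta+\zeta^{-1})$ and
$$\mathcal R=\{|\zeta|\ge1:\mathsf j(\zeta)\in\mathbb D\}\cup\{|\zeta|\le1:\mathsf j(\zeta)\in D\}.$$
This is a ring domain. Let $U$ be harmonic in $\mathcal R$, with value $0$ on the outer boundary and $1$ on the inner boundary. Put $u_0(\mathsf j(\zeta))=U(\zeta)$ for $|\zeta|\ge1$, and $u_1(\mathsf j(\zeta))=U(\zeta)$ for $|\zeta|\le1$. Define
$$\gamma_B=u_0(0).\tag{7}$$

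Since $U(\bar\zeta)=U(\zeta)$, the functions $u_0$ and $u_1$ are well defined and continuous. They are harmonic off $I$. They are also *matched*, which means the following: they agree on $I$, and in a small disc centered in $(z_-,z_+)$, either one in the upper half and the other in the lower half form a harmonic function.

We have $u_0=0$ on $\partial\mathbb D$ and $u_1=1$ on $\partial D$. By reflection, each extends harmonically across its boundary curve. The maximum principle in $D\setminus I$ gives $u_1\ge u_0$ in $D$.

For a sequence of functions $F=(F_N)$ on a set $X$, and for $z\in\overline X$, define
$$\phi_F(z)=\lim_{\delta\downarrow0}\ \limsup_{N\to\infty}\frac1L\log\sup\{|F_N(\zeta)|:\zeta\in X,\ |\zeta-z|<\delta\}.$$
This function is upper semicontinuous, and $\phi_{F+J}\le\max(\phi_F,\phi_J)$. On an open set where the $F_N$ are holomorphic and $\phi_F<\infty$, it is subharmonic (possibly identically $-\infty$). Indeed, it is the decreasing limit in $n$ of the upper regularizations of $\sup_{N\ge n}L^{-1}\log|F_N|$; see [15, Sections 2.4 and 3.4].

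**Lemma 4.2.** *Let $\Omega_F,\Omega_J$ be Jordan domains containing $I$, and let $S$ be a finite set containing $z_\pm$. Assume the following.*

1. *The functions $u_F\in C(\overline\Omega_F)$ and $u_J\in C(\overline\Omega_J)$ are harmonic in their domains off $I$, are matched, and satisfy $u_F\ge u_J$ near $I$.*
2. *$F_N$ is holomorphic in $\Omega_F\setminus(I\cup S)$, and $J_N$ is holomorphic in $\Omega_J\setminus S$. On $I\setminus S$, $F_N$ has continuous limits $F_N^+$ from above and $F_N^-$ from below, with $F_N^+-F_N^-=J_N$.*
3. *Off $S$, both $\phi_F$ and $\phi_J$ are bounded above.*

*If $\phi_F+u_F\le\eta$ on $\partial\Omega_F\setminus S$ and $\phi_J+u_J\le\eta$ on $\partial\Omega_J\setminus S$, then these inequalities hold in $\Omega_F\setminus S$ and $\Omega_J\setminus S$, respectively.*

**Proof.** We first show that $\phi_J(x)\le\phi_F(x)$ for $x\in I\setminus S$. Let $a>\phi_F(x)$. For large $N$, we have $|J_N|\le2e^{aL}$ on the real diameter of a small disc about $x$, and $|J_N|\le e^{CL}$ in that disc. In each half-disc, the harmonic measure of the diameter tends to $1$ at $x$. The two-constants theorem gives $\phi_J(x)\le a$.

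Let $\ell(z)=\sum_{p\in S}\log(|z-p|/d)$, with $d$ so large that $\ell\le0$ on both domains. For $\epsilon>0$, set
$$\Phi_F=\phi_F+u_F+\epsilon\ell,\qquad \Phi_J=\phi_J+u_J+\epsilon\ell,$$
with value $-\infty$ on $S$. These functions are upper semicontinuous on the closed domains. Let $\Lambda$ be the larger of their maxima, and suppose that $\Lambda>\eta$.

The function $\Phi_F$ is subharmonic in the connected set $\Omega_F\setminus(I\cup S)$ and tends to $-\infty$ at $z_-$. Hence $\Phi_F<\Lambda$ there. The same holds for $\Phi_J$. By the first paragraph, $\Phi_F(x)=\Lambda$ for some $x\in I\setminus S$.

In a small disc about $x$, extend $F^+$ as $F$ above the axis and $F+J$ below it. Extend $F^-$ as $F-J$ above and $F$ below. Both are holomorphic by Morera's theorem, and $\phi_F(x)\le\max(\phi_{F^+}(x),\phi_{F^-}(x))$. Suppose that $F^+$ gives the maximum; the other case is symmetric.

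Let $\tilde u$ equal $u_F$ above the axis and $u_J$ below it. Then $\Theta=\phi_{F^+}+\tilde u+\epsilon\ell$ is subharmonic in the disc, and $\Theta(x)\ge\Lambda$. Above the axis, $\Theta=\Phi_F<\Lambda$. Below it, $u_J\le u_F$ gives $\Theta\le\max(\Phi_F,\Phi_J)<\Lambda$. This contradicts the sub-mean-value inequality. So $\Lambda\le\eta$, and we let $\epsilon\downarrow0$. ∎

### 4.2 Error of the Bayesian Approach

The following deterministic proposition shows how accurately $p_g$ determines $g(0)$.

**Proposition 4.3.** *Fix $B,B'>0$. Let $g\in\mathcal G_B$ and $\tilde g\in\mathcal G_{B'\sqrt L}$ depend on $N$, and suppose that $d_H(p_g,p_{\tilde g})\le e^{-L+o(L)}$. Then*
$$|g(0)-\tilde g(0)|\le e^{-\gamma_BL+o(L)}.$$

**Proof.** *Step 1: $\tilde g=o(\sqrt L)$ locally uniformly in $\mathbb D$.* The densities $p_g$ form a tight sequence, and hence so do the $p_{\tilde g}$. Therefore $\tilde g(z)$ is tight when $z$ has density $\nu$. The family $\tilde g/\sqrt L$ is normal. Each of its limits vanishes on $I$, and so vanishes identically.

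*Step 2: $\tilde g(z_-)-g(z_-)\to0$.* Let $\rho=(\nu/t')\circ t^{-1}$. The Fourier transform of $p_{\tilde g}$ is
$$\hat p_{\tilde g}(\lambda)=\int_{t_-}^{t_+}e^{\mathrm i\lambda\tilde g(t^{-1}(s))-\lambda^2s/2}\rho(s)\,ds.$$
Take $\lambda\in[\lambda_N,2\lambda_N]$, where $\lambda_N=\frac12\sqrt{L/t_-}$. By Step 1 and Cauchy's estimate, the Lipschitz constant of $\tilde g\circ t^{-1}$ on $[t_-,t_+]$ is $o(\lambda_N)$. Substituting $s=t_-+2x/\lambda^2$ gives, uniformly in $\lambda$,
$$\tfrac12\lambda^2e^{\lambda^2t_-/2}\,\hat p_{\tilde g}(\lambda)=\rho(t_-)e^{\mathrm i\lambda\tilde g(z_-)}+o(1).$$
The same holds for $g$.

We have $e^{\lambda^2t_-/2}\le e^{L/2}$ and $|\hat p_g-\hat p_{\tilde g}|\le2d_H(p_g,p_{\tilde g})$. Hence the numbers $\lambda(\tilde g(z_-)-g(z_-))$ all lie within $o(1)$ of $2\pi\mathbb Z$. They form an interval, so its length $\lambda_N|\tilde g(z_-)-g(z_-)|$ tends to zero.

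*Step 3: a transform determined by $p_g$.* For $b\in\mathbb C$ and $\tau\ne0$, define
$$\mathcal K(b,\tau)=\frac b\tau\int_0^1e^{-b^2(1-x^2)/(2\tau)}dx=\sum_{j\ge0}\frac{(-2)^jj!}{(2j+1)!}\,\frac{b^{2j+1}}{\tau^{j+1}}.$$
It satisfies
$$|\mathcal K|\le|b/\tau|\,e^{|b|^2/(2|\tau|)},\qquad\partial_b\mathcal K=(1-b\mathcal K)/\tau.\tag{8}$$
For $\tau>0$, termwise integration gives $\mathcal K(b,\tau)=\int_0^\infty\sin(\lambda b)e^{-\lambda^2\tau/2}d\lambda$.

Let $y\in\mathbb C$ be bounded, and let $s$ range over a compact subset of $\{|s-t_+|>t_+\}$. There $\operatorname{Re}(1/s)<1/(2t_+)$. So the definition of $\mathcal K$ gives a number $\beta<1/(2t_+)$ with
$$|\mathcal K(\theta-y,-s)|^2\le Ce^{\beta\theta^2},\qquad\theta\in\mathbb R.\tag{9}$$
For $\mu\in\mathbb R$ and $0<\tau\le t_+$, we have
$$\int\mathcal K(\theta-y,-s)\,\varphi_\tau(\theta-\mu)\,d\theta=\mathcal K(\mu-y,\tau-s).\tag{10}$$
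For $s<0$, this follows from the sine integral. By (9), both sides are holomorphic in the connected set $\{|s-t_+|>t_+\}$, so (10) holds throughout it.

Fix $\sigma_0>1$ near $1$. For $z\in D_{\sigma_0}\setminus I$, put
$$F_g(y,z)=\int_I\mathcal K\big(g(\zeta)-y,\ t(\zeta)-t(z)\big)\,\nu(\zeta)\,d\zeta.$$
This is holomorphic in $z$, because $t$ is injective on $D_{\sigma_0}$. For $z\notin\overline D$, (10) shows that
$$F_g(y,z)=\int\mathcal K(\theta-y,-t(z))\,p_g(\theta)\,d\theta.$$

Let $(y_N)$ be any bounded sequence, and set $F_N=F_{\tilde g}(y_N,\cdot)-F_g(y_N,\cdot)$. By Cauchy–Schwarz, (9) and Step 1, locally uniformly in $D_{\sigma_0}\setminus\overline D$,
$$|F_N|\le C\,d_H(p_g,p_{\tilde g})\Big(\int e^{\beta\theta^2}(p_g+p_{\tilde g})\,d\theta\Big)^{1/2}\le e^{-L+o(L)}.\tag{11}$$

*Step 4: continuation of the jump.* Let $S_0\subset\mathbb D$ consist of the poles and critical points of $t$ and the singularities of $\nu$. This set is finite and disjoint from $I$. For $z\in\mathbb D\setminus S_0$, define
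$$V_g(y,z)=\operatorname*{Res}_{\zeta=z}\ \mathcal K\big(g(\zeta)-y,\ t(\zeta)-t(z)\big)\,\nu(\zeta).$$
Locally this is an integral over a fixed circle, so it is holomorphic in $(y,z)$.

Near a point of $(z_-,z_+)$, bending the path of integration downward continues $F_g$ from above. Bending it upward continues $F_g$ from below. The two paths form a loop around $z$, so $F_g^+-F_g^-=2\pi\mathrm iV_g$. Set
$$J_N=2\pi\mathrm i\big(V_{\tilde g}(y_N,\cdot)-V_g(y_N,\cdot)\big).$$

On these paths and circles, $|t(\zeta)-t(z)|$ is bounded below, locally uniformly in $z$. So (8) and Step 1 give $\phi_F\le0$ off $z_\pm$, and $\phi_J\le0$ in $\mathbb D\setminus S_0$.

Apply Lemma 4.2 with $S=S_0\cup\{z_\pm\}$ and
$$(\Omega_F,u_F)=(D_\sigma,u_1),\qquad(\Omega_J,u_J)=(r\mathbb D,u_0),\qquad r<1<\sigma<\sigma_0.$$
By (11), the boundary inequalities hold with a number $\eta$ that tends to $0$ as $r,\sigma\to1$. Hence $\phi_J\le-u_0$ in $\mathbb D\setminus S$. This extends to $z_\pm$, since $\phi_J$ is subharmonic there and $u_0$ is continuous. As $(y_N)$ was arbitrary,
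$$|V_{\tilde g}(y,z)-V_g(y,z)|\le e^{-Lu_0(z)+o(L)}\tag{12}$$
uniformly for bounded $y$ and for $z$ in compact subsets of $\mathbb D\setminus S_0$.

*Step 5: recovering $g$ as a root.* Take $y=g(z)$ in the residue, so that $b=g(\zeta)-g(z)$ and $\tau=t(\zeta)-t(z)$. The ratios $b/\tau$ and $b^2/\tau$ stay bounded as $\zeta\to z$. By (8), both $\mathcal K$ and $\partial_b\mathcal K-1/\tau$ have removable singularities. Therefore,
$$V_g(g(z),z)=0,\qquad\partial_yV_g(g(z),z)=-\nu(z)/t'(z),\tag{13}$$
and likewise for $\tilde g$.

The union of $S_0$ and the zeros of $\nu$ is countable. For arbitrarily small $\delta>0$, we can thus choose a compact connected set $X\subset\mathbb D$ that avoids this union and contains both $z_-$ and the circle $|z|=\delta$.

Since $g\in\mathcal G_B$, the function $V_g$ is bounded on $\{z\in X,\ |y-g(z)|\le1\}$, uniformly in $N$. By (13) and Cauchy's estimate, there is $c_0>0$ such that
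$$|V_g(y,z)|\ge c_0|y-g(z)|\quad\text{for }z\in X,\ |y-g(z)|\le c_0.$$
Suppose that $z\in X$ and $|\tilde g(z)-g(z)|\le c_0$. Taking $y=\tilde g(z)$ in (12) yields
$$|\tilde g(z)-g(z)|\le e^{-Lu_0(z)+o(L)}.\tag{14}$$

For large $N$, the right side is below $c_0/2$ throughout $X$. So the set of such points $z$ is both open and closed in $X$. It contains $z_-$ by Step 2, and hence (14) holds on all of $X$. We conclude by applying the maximum modulus principle in $|z|\le\delta$ and letting $\delta\downarrow0$. ∎

**Theorem 4.4.** *Consider the system of Section 2.1 with any arrangement distribution. For each fixed $B$,*
$$\mathbb E\big[(x_k-\bar x_k^B)^2\,\mathbf 1\{g\in\mathcal G_B\}\big]\le N^{-\gamma_B+o(1)}.$$
*Consequently, $\Pr\big((x_k-\bar x_k^B)^2>N^{-\gamma_B+\epsilon}\big)\to0$ for every $\epsilon>0$.*

**Proof.** By (4), we can choose $B'$ so that $\Pr(g\notin\mathcal G_{B'\sqrt L})=O(N^{-5})$.

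We have $\|p_g-p_{g'}\|_{L^1}\le C\max_I|g-g'|$. Truncate each series in $\mathcal G_{B'\sqrt L}$ after $O(L)$ terms, and round its coefficients to multiples of $N^{-7}$. This gives a set $\mathcal F$ of $e^{O(L^2)}$ densities that approximates every corresponding $p_g$ within $N^{-6}$ in $L^1$.

Given $g$, the entries of $\theta^*$ are i.i.d. with density $p_g$. Let $\hat p$ maximize their likelihood over $\mathcal F$. For a sample from $p\in\mathcal F$, the probability that $p'$ has at least the likelihood of $p$ is at most $(\int\sqrt{pp'})^N\le e^{-Nd_H(p,p')^2/2}$. Replacing $p_g$ by its approximation changes probabilities by at most $N^{-5}$. A union bound shows that
$$g\in\mathcal G_{B'\sqrt L}\quad\text{and}\quad d_H(\hat p,p_g)\le CLe^{-L}\tag{15}$$
with probability $1-O(N^{-5})$.

Let $\tilde g$ be drawn from the posterior law of $g$, independently of $g$ given $\mathcal D$. The pair $(\tilde g,\mathcal D)$ has the same law as $(g,\mathcal D)$, so (15) also holds for $\tilde g$ with this probability. When it holds for both, $d_H(p_g,p_{\tilde g})\le2CLe^{-L}$.

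By Lemma 3.1 and Jensen's inequality, the expectation in the theorem is at most
$$\mathbb E\big[(g(0)-\tilde g(0))^2\,\mathbf 1\{g\in\mathcal G_B\}\big]\le N^{-\gamma_B+o(1)}+O(N^{-5/2}).$$
The first term comes from Proposition 4.3, whose bound is uniform because it holds for every sequence of pairs. The second comes from Cauchy–Schwarz on the exceptional event.

The last statement follows from Markov's inequality and (4), on letting $B\to\infty$ after $N\to\infty$. ∎

### 4.3 A Matching Lower Bound

We now exchange the two sheets in Lemma 4.2. This produces a perturbation of $g$ that moves $g(0)$ but is nearly invisible in $p_g$. For $\sigma<1$ near $1$ and $h\in\mathcal H$, define
$$[h]_\sigma=\sup_\psi\int_Ih\psi\nu\,dz.$$
The supremum is over holomorphic functions $\psi$ on $D_\sigma$ that are real on the real axis and satisfy $|\psi|\le1$.

**Proposition 4.5.** *For every $\eta>0$, there are $\sigma<1$ and $h=h_N\in\mathcal H$ such that*
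$$\|h\|\le1,\qquad[h]_\sigma\le e^{-L},\qquad h(0)\ge e^{-(\gamma_B+\eta)L-o(L)}.$$

**Proof.** Choose $\sigma<1<r$ so that $1-u_1\le\eta$ on $\partial D_\sigma$ and $-u_0\le\eta$ on $|z|=r$. Let
$$m=\sup\{h(0):\|h\|\le1,\ [h]_\sigma\le e^{-L}\}.$$
Constant functions show that $m\ge ce^{-L}$.

Consider the functionals $h\mapsto\ell(h)+\int_Ih\psi\nu\,dz$, where $\|\ell\|_*\le2m$ and $\psi$ is as above but with $|\psi|\le2me^L$. They form a convex subset of $\mathcal H^*$ with nonempty interior. If it did not contain $\delta_0$, separation would give $h\ne0$ with $h(0)\ge2m(\|h\|+e^L[h]_\sigma)$. This contradicts the definition of $m$. Hence some such $\psi$ satisfies
$$\Big|h(0)-\int_Ih\psi\nu\,dz\Big|\le2m\|h\|,\qquad h\in\mathcal H.\tag{16}$$

Define
$$F_N(z)=\frac1m\Big(1+z\int_I\frac{\psi(\zeta)\nu(\zeta)}{\zeta-z}\,d\zeta\Big),\qquad J_N(z)=\frac{2\pi\mathrm i}m\,z\psi(z)\nu(z).$$
Then $F_N^+-F_N^-=J_N$ on $(z_-,z_+)$. Let $S$ consist of $z_\pm$ and the singularities of $\nu$ in $\overline D_\sigma$. Note that $0\notin S$.

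Off $S$, we have $\phi_J\le1$. Bending the path as before also gives $\phi_F\le1$. Applying (16) to the functions (3) gives $\phi_F\le0$ for $|z|>1$. Thus Lemma 4.2 applies with
$$(\Omega_F,u_F)=(r\mathbb D,-u_0),\qquad(\Omega_J,u_J)=(D_\sigma,-u_1).$$
It yields $\phi_F(0)\le\gamma_B+\eta$. Since $F_N(0)=1/m$, any feasible $h$ with $h(0)\ge m/2$ has the required properties. ∎

The center knows the poles as well as the shuffled values. The following known result controls the dependence between these two lists.

**Lemma 4.6** (Bai and Hsing [8]; see [9, Theorem 1 and Remark 1]). *Let $(X,Y)$ have a square-integrable density with respect to the product of its marginals. Let $1=\lambda_0>\lambda_1\ge\lambda_2\ge\cdots$ be the singular values of its conditional expectation operator. Let $\mathbb P$ be the law of $N$ independent pairs after the $Y$-values are uniformly shuffled, and let $\mathbb Q$ be the law of two independent samples with the same marginals. Then $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2$ is the coefficient of $x^N$ in $\prod_{j\ge0}(1-\lambda_j^2x)^{-1}$. In particular, it is at most $\prod_{j\ge1}(1-\lambda_j^2)^{-1}$.*

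**Theorem 4.7.** *Consider the system of Section 2.1 with a uniformly distributed arrangement. For every sequence of admissible rules $\check x_k=\hat x_{k,0}-T_N(\mathcal D)$ and every $\epsilon>0$,*
$$\Pr\big((x_k-\check x_k)^2\le N^{-\gamma_B-\epsilon}\big)\to0.$$
*Hence the Bayesian approach has the optimal exponent among admissible rules, and*
$$\frac{\log\,(x_k-\bar x_k^B)^2}{\log N}\to-\gamma_B\quad\text{in probability.}$$

**Proof.** Take $\sigma$ and $h$ from Proposition 4.5 with $\eta=\epsilon/2$, and fix $B$. Let $\mathbb P_g$ be the law of $\mathcal D$ given $g$, and let $\mathbb Q_g=\nu^{\otimes N}\otimes p_g^{\otimes N}$. The constants below are uniform in $g\in\mathcal G_B$ and $\tau\in[0,1]$.

By (6), there is $\beta>1/(2t_+)$ with $\operatorname{Re}(1/t)\ge\beta$ on $D_\sigma$. Choose $\beta'$ with $1/(2t_+)<\beta'<\min(\beta,1/t_+)$. The functions $g$ and $h$ are uniformly bounded on $\overline D$. Restricting the integral (2) to a neighborhood of $z_+$ gives
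$$p_{g-\tau h}(\theta)\ge ce^{-\beta'\theta^2}.\tag{17}$$

We first compare $\mathbb P_g$ with $\mathbb Q_g$. For the pair $(z_1,\theta_1)$ given $g$, (17) yields
$$\sum_j\lambda_j^2=\iint\frac{\varphi_{t(z)}(\theta-g(z))^2}{p_g(\theta)}\,\nu(z)\,dz\,d\theta\le C.$$
The conditional density of $\theta_1$ given $z_1$ is at least $c$ on $[0,1]$. Subtracting this common part shows that
$$\mathbb E\big|\mathbb E[a(z_1)\mid\theta_1]\big|\le(1-c)\,\mathbb E|a(z_1)|\quad\text{whenever }\mathbb Ea(z_1)=0.$$
For the first nonconstant singular function $a$, we have $\lambda_1^2a(z_1)=\mathbb E\big[\mathbb E[a(z_1)\mid\theta_1]\mid z_1\big]$. Thus $\lambda_1^2\le1-c$. Lemma 4.6 and Cauchy–Schwarz give, for every event $\mathcal E$,
$$\mathbb P_g(\mathcal E)\le C\,\mathbb Q_g(\mathcal E)^{1/2}.\tag{18}$$

We next compare $\mathbb Q_g$ with $\mathbb Q_{g-\tau h}$. We have
$$p_g(\theta)-p_{g-\tau h}(\theta)=\int_Ih\psi_\theta\nu\,dz,\qquad\psi_\theta(z)=-\int_0^\tau\varphi'_{t(z)}\big(\theta-g(z)+\tau'h(z)\big)\,d\tau'.$$
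The function $\psi_\theta$ is holomorphic in $D_\sigma$, real on the real axis, and bounded by $Ce^{-\beta\theta^2/2+C|\theta|}$. By (17),
$$\int\frac{(p_g-p_{g-\tau h})^2}{p_{g-\tau h}}\,d\theta\le C[h]_\sigma^2\le\frac CN.$$
So $d\mathbb Q_g/d\mathbb Q_{g-\tau h}$ has second moment at most $(1+C/N)^N\le e^C$, and
$$\mathbb Q_g(\mathcal E)\le C\,\mathbb Q_{g-\tau h}(\mathcal E)^{1/2}.\tag{19}$$

Finally, put $\delta=e^{-(\gamma_B+\epsilon)L}$ and define
$$\mathcal E_g=\{|T_N-g(0)|\le\delta\},\qquad\pi_N=\mathbb E\big[\mathbf 1\{g\in\mathcal G_B\}\,\mathbb P_g(\mathcal E_g)\big],\qquad\Xi_\tau(g)=\mathbb Q_g(\mathcal E_{g+\tau h}).$$
By (18), (19) and Jensen's inequality, $\pi_N^4\le C\,\mathbb E\,\Xi_\tau(g-\tau h)$.

By the Cameron–Martin formula, the law of $g-\tau h$ has a density with second moment $e^{\tau^2\|h\|^2}\le e$ with respect to the law of $g$. Since $0\le\Xi_\tau\le1$, Cauchy–Schwarz gives $\pi_N^8\le C\,\mathbb E\,\Xi_\tau(g)$.

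For fixed $g$ and fixed data, the event $\mathcal E_{g+\tau h}$ occurs only for $\tau$ in an interval of length $2\delta/h(0)$. Integrating over $\tau\in[0,1]$ gives
$$\pi_N^8\le\frac{C\delta}{h(0)}\le e^{-\epsilon L/2+o(L)}\to0.$$
The first statement follows from (4) on letting $B\to\infty$. The second follows by combining it with Theorem 4.4. ∎

### 4.4 Analysis and Comparison

Both exponents can be read from one random path. Start a planar Brownian motion at $0\in\partial D$. Let $M$ be the number of times it passes from $\partial D$ to $I$ before it leaves $\mathbb D$.

**Theorem 4.8.** *For the system of Section 2.1,*
$$\gamma=\Pr(M\ge1),\qquad\gamma_B=1-\mathbb E\,2^{-M}.$$
*If $\kappa_-$ and $\kappa_+$ are the minimum and maximum of $\omega$ on $\partial D$, then*
$$\frac\gamma2<\frac\gamma{2-\kappa_-}\le\gamma_B\le\frac\gamma{2-\kappa_+}<\gamma.\tag{20}$$
*For fixed $A,Q,R_+$, the ratio $\gamma_B/\gamma$ tends to $1/2$ as $R_-\uparrow R_+$, and to $1$ as $R_-\downarrow0$.*

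**Proof.** Since $u_0$ and $u_1$ are matched, their sum is harmonic in $D\setminus\{z_\pm\}$. It is bounded, so it is harmonic in $D$. On $\partial D$ it equals $1+u_0$. Therefore,
$$1-u_0(x)=\tfrac12\,\mathbb E_x[1-u_0(Y)],\qquad x\in I,\tag{21}$$
where $Y$ is the point at which a Brownian motion started at $x$ leaves $D$.

The function $1-u_0$ is harmonic in $\mathbb D\setminus I$ and equals $1$ on $\partial\mathbb D$. We apply this fact and (21) alternately, using the strong Markov property. Each passage contributes a factor $1/2$, and the remainder after $n$ passages is at most $2^{-n}$. Thus $1-u_0(0)=\mathbb E2^{-M}$. The formula for $\gamma$ is the usual representation of harmonic measure.

Let $m_-$ and $m_+$ be the minimum and maximum of $u_0$ on $I$. The maximum principle gives $m_-\omega\le u_0\le m_+\omega$. By (21),
$$2m_-\ge1+m_-\kappa_-,\qquad 2m_+\le1+m_+\kappa_+.$$
Since $0<\kappa_-\le\kappa_+<1$, this proves (20).

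As $R_-\uparrow R_+$, the domain $D$ is fixed and $I$ shrinks to the point $z_+\in D$. The maximum principle gives
$$\omega(z)\le\frac{\log(2/|z-z_+|)}{\log(2/(z_+-z_-))}.$$
Hence $\kappa_+\to0$, and (20) gives the first limit.

As $R_-\downarrow0$, the point $\zeta_0<-1$ with $\mathsf j(\zeta_0)=0$ tends to $-1$. The inner boundary of $\mathcal R$ passes through $1/\zeta_0$ and surrounds the origin. The outer boundary stays a fixed distance away from $-1$. Beurling's estimate [15] states that Brownian motion has probability $O(\sqrt\delta)$ of travelling a fixed distance without hitting a connected set that extends from within distance $\delta$ of its starting point to that fixed distance. Thus $1-\gamma_B\le C|\zeta_0-1/\zeta_0|^{1/2}\to0$. Since $\gamma_B<\gamma<1$, the second limit follows. ∎

**Remark 4.9.** The exponent $\gamma_B$ is proved in probability. Under a uniform shuffle, Theorem 4.7 also gives $\mathbb E(x_k-\bar x_k^B)^2\ge N^{-\gamma_B-o(1)}$. Theorem 4.4 matches this bound only after removing an event whose probability is arbitrarily small and independent of $N$. We have not proved that the unrestricted mean-square error has the same exponent.

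**Remark 4.10.** The condition $A\ge1$ serves only to provide the branch $t^{-1}$ near the closed disc $|s-t_+|\le t_+$. For $0<A<1$, the poles lie in $(0,A)$, and the inverse function theorem at $0$ provides this branch when $R_+$ is sufficiently small. All the results then hold with the same proofs.

## 5 Numerical Example

Consider a random walk with $A=Q=1$, and let the $R_i$ be uniform on $[3/4,2]$. Then
$$R(z)=\frac z{(1-z)^2},\qquad t(z)=\frac z{1-z^2},\qquad I=\big[\tfrac13,\tfrac12\big],\qquad t_+=\tfrac23.$$
The harmonic measure (5) is $\gamma\approx0.295$. Evaluating $\omega$ at several points of $\partial D$ gives $\kappa_-\approx0.22$ and $\kappa_+\approx0.33$, so (20) gives $\gamma_B\approx0.17$. These values are approximate evaluations of the formulas, not simulation results.

| Estimator | Decay exponent of the squared error |
|---|---|
| Centralized Kalman filter | $1$ |
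| Fusion with correct identities | $\approx0.295$ |
| Bayesian approach, uniform shuffle | $\approx0.17$ |
| Average of the packets | $0$ |

The error of the average converges to $\int_If\nu\,dz$, which is a nondegenerate Gaussian variable. The Bayesian approach removes this floor without any identity information. Asymptotically, it needs about $N^{1.7}$ shuffled sensors to match $N$ identified ones.

## 6 Conclusion

For a scalar plant with $A\ge1$ and the random sensor qualities of Section 2.1, admissible fusion is a problem of noisy analytic continuation. Its optimal squared error follows a power law in probability, both with correct identities and under a uniform shuffle. Shuffling adds a second sheet to the domain that determines the exponent. The exponent always decreases, but by a factor of less than two, and the Bayesian approach attains it. The unrestricted mean-square exponent and the extension to vector states remain open.
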